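# Learning the Reach and Persistence of Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-study persuasion rates count the people whom a message moves at each date. They do not say whether these are the same people. This paper identifies the joint distribution of entire treated and untreated response histories. It assumes no backlash and that past exposure matters only through the last response, leaving heterogeneity, serial dependence, and time effects unrestricted. The share persuaded at every date in a given set equals an ordinary average effect once later exposure follows each person's own earlier response. An explicit formula gives the probability of every history of response types, and the patterns of carryover that permit such a formula are characterized exactly. Staggered adoption alone is not enough, and its sharp identified set is derived. With $N$ individuals and $T$ dates, persistence is estimable at the rate $N^{-1/2}$ for every $T$ if exposure can react to responses. If it cannot, persistence is uniformly consistently estimable exactly when $\log T=o(\log N)$. For the share ever persuaded, the threshold is $T=o(\log^3N)$ in either case.

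## 1. Introduction

A campaign that raises turnout by five points in each of ten elections may have won over one voter in twenty for good. It may equally have moved half of the electorate once each. The two campaigns leave the same event-study plot, but they describe different electorates and call for different policies.

The persuasion rate of DellaVigna and Kaplan (2007), given a causal definition by Jun and Lee (2023), concerns a single date. Jun and Lee (2026) bring it to staggered difference-in-differences (DID) designs. Under no backlash, a person at a given date is already-persuaded, never-persuadable, or treatment-persuadable, and they identify the three shares. They close by asking for an extension to continuous and nonabsorbing treatment paths.

Once exposure unfolds over time, two further questions arise. The *persistence* question asks how many people are persuaded at every one of several dates. The *reach* question asks how many are persuaded at least once.

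No backlash does not answer either question. With $T$ dates there are $3^T$ histories of types, while the distributions of treated and untreated responses supply fewer than $2^{T+1}$ numbers. If past exposure had no effect, switching exposure on and off would fill the gap, by revealing treated responses at some dates and untreated responses at others. Habit appears to defeat this plan. A person who was unexposed yesterday enters today with the wrong past, so her response today need not be her response under sustained exposure. The main finding of this paper is that, for binary responses, these errors can be made to cancel exactly.

There are four results.

1. **Persistence is an average effect** (Theorem 1). Expose one group and not another. At each date of interest, reset every person's exposure to her current response. The final gap between the groups is the share whom sustained exposure would have persuaded at all of those dates.
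2. **The whole joint distribution is identified** (Theorem 2). This holds for every population if and only if each response directly affects at most one later response.
3. **Staggered adoption gives bounds** (Theorem 3). It identifies the joint distribution for adjacent adoption dates, and the identified set consists of all ways of joining these. The sharp bounds on reach have a closed form.
4. **The feasible horizon depends on the question and the design** (Theorem 4). The three regimes in the abstract are established by upper and lower bounds.

These results need more structure than Jun and Lee use. Carryover must pass through observed responses, and Theorem 2 shows that some restriction of this kind is unavoidable. Corollary 1 works under a parallel-trends condition, but the results on whole histories use sequentially exogenous exposure.

Section 2 discusses applications and earlier work. Section 3 defines the model and parameters. Sections 4 and 5 treat identification with and without reversals of treatment, and Section 6 treats estimation. Section 7 gives a numerical example, and Section 8 concludes. Proofs are in the Appendix.

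## 2. Motivating Applications and Related Literature

### 2.1. Repeated Exposure and Habit

Persuasive exposure often starts and stops. Newspapers enter and leave local markets (Gentzkow, Shapiro, and Sinkinson, 2011), and advertising varies from week to week (Gerber, Gimpel, Green, and Shaw, 2011). The target behavior is often habitual, as Gerber, Green, and Shachar (2003) find for voting.

The usual model for such behavior is dynamic binary choice (Heckman, 1981). Section 3 uses its nonparametric form, the dynamic potential outcomes model of Torgovitsky (2019), with exposure as a second argument. Torgovitsky derives bounds on state dependence. Here, the joint distribution across exposure paths is point identified without first identifying state dependence.

### 2.2. Joint Distributions of Potential Outcomes

That monotonicity identifies the types at one date goes back to Imbens and Angrist (1994) and Pearl (1999). For one date without monotonicity, Callaway (2021) obtains bounds from panel data, and Wu and Mao (2025) and Shahn and Madigan (2025) obtain point identification from invariance restrictions.

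The closest results for several responses come from factorial experiments with noncompliance. Blackwell (2017) and Blackwell and Pashley (2023) identify joint compliance types when each treatment responds only to its own instrument; see also Picchetti (2026). That is the case of Theorem 2 with no carryover.

Dawid, Humphreys, and Musio (2024) study chains of binary mediators with independent links. The chain rule in the proof of Theorem 1 is the one behind their product formula, but the links here may be arbitrarily dependent. Haugh and Singal (2023) bound counterfactual probabilities in dynamic latent-state models. Maiti, Plecko, and Bareinboim (2025) give general rules for rewriting counterfactual events under monotonicity, and one step in the proof of Theorem 2 is a rewriting of that kind. The obstruction in Theorem 2(ii) resembles the recanting witness of Avin, Shpitser, and Pearl (2005).

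I am not aware of an earlier identification result for type histories that allows both state dependence and unrestricted heterogeneity.

### 2.3. Population Recovery

Estimating reach reduces to estimating the frequency of the all-zero string from noisy copies of random strings. Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2020) solve this problem for symmetric noise. The exponent in Theorem 4(iii) and the generating-function method are theirs, and the approximation bound used in the proof follows Buhrman, Cleve, de Wolf, and Zalka (1999). The new element in that part is the reduction, which survives state dependence and covers all adaptive designs. Parts (i) and (ii) use different arguments.

## 3. The Setup and Parameters

### 3.1. Exposure Paths and Carryover

Dates are $t=1,\dots,T$, and date $0$ precedes all exposure. Fix an exposure path of interest and a benchmark path. These may be continuous, multivalued, or nonabsorbing. At each date, label the exposure of the first path $1$ and that of the second $0$. The two paths become $\mathbf 1=(1,\dots,1)$ and $\mathbf 0=(0,\dots,0)$, and any other $d\in\{0,1\}^T$ switches between them. Let $Y(d)=(Y_1(d),\dots,Y_T(d))$ be a person's binary potential responses.

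**Assumption 1 (Carryover Through Responses).** There are sets $\mathrm{pa}(t)\subseteq\{1,\dots,t-1\}$ and random binary-valued functions $U=(U_1,\dots,U_T)$ such that, for all $d$ and $t$,
$$Y_t(d)=U_t\big(Y_{\mathrm{pa}(t)}(d),\,d_t\big).$$

A *population* is a distribution of $U$. Carryover is *first-order* if $\mathrm{pa}(t)=\{t-1\}$ for $t\ge2$. The date-0 response is absorbed in $U$. A first-order example is
$$Y_t(d)=\mathbb I\{\gamma_tY_{t-1}(d)+\beta_td_t+\varepsilon_t\ge0\},$$
where the person-specific sequence $(\gamma_t,\beta_t,\varepsilon_t)_{t\le T}$ has an arbitrary joint distribution. Assumption 1 excludes a hidden stock of past exposure that acts separately from past behavior.

**Assumption 2 (No Backlash).** $Y_t(\mathbf 1)\ge Y_t(\mathbf 0)$ almost surely for every $t$.

This is the condition of Jun and Lee (2026). It places no restriction on the switching paths.

### 3.2. Type Histories, Persistence, and Reach

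A person's type $Z_t$ is already-persuaded (AP), never-persuadable (NP), or treatment-persuadable (TP) according as $(Y_t(\mathbf 0),Y_t(\mathbf 1))$ is $(1,1)$, $(0,0)$, or $(0,1)$. The distribution of the *type history* $Z=(Z_1,\dots,Z_T)$ is the joint distribution of $Y(\mathbf 0)$ and $Y(\mathbf 1)$.

Persistence over a set of dates $A$, and reach, are defined by
$$\Pi(A):=\mathbb P\{Z_t=\mathrm{TP}\text{ for all }t\in A\},\qquad \rho:=\mathbb P\{Z_t=\mathrm{TP}\text{ for some }t\}.$$
Write $\Pi$ for $\Pi(\{1,\dots,T\})$.

Forward and backward rates follow by conditioning. For example, dividing $\Pi(A)$ by $\mathbb P\{Y_t(\mathbf 0)=0\text{ for all }t\in A\}$ gives the forward rate over $A$. Such denominators involve one path only, so the analysis concentrates on the numerators.

## 4. Identification Through Path Probabilities

### 4.1. Persistence as an Average Effect

Let $A=\{a_1<\dots<a_k\}$ and $b\in\{0,1\}$. The *feedback rule* $r_{A,b}$ assigns exposure $b$ through date $a_1$. At dates $a_j<t\le a_{j+1}$, it assigns an exposure equal to the person's own response at $a_j$. Thus the sender keeps addressing those who responded at the last review and drops the others. Let $Y_t(r_{A,b})$ be the response under this rule.

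**Theorem 1 (Persistence Through Feedback).** *Under Assumptions 1 and 2 with first-order carryover, for every nonempty $A$,*
$$Y_{a_k}(r_{A,1})-Y_{a_k}(r_{A,0})=\mathbb I\{Z_t=\mathrm{TP}\text{ for all }t\in A\}\quad\text{almost surely.}$$
*In particular, $\Pi(A)=\mathbb E\,Y_{a_k}(r_{A,1})-\mathbb E\,Y_{a_k}(r_{A,0})$.*

The parameter $\Pi(A)$ involves $2k$ potential responses from two incompatible paths. It nevertheless equals the difference of two mean responses at a single date. By inclusion–exclusion, these differences determine the distribution of the set of dates at which a person is persuaded.

The identity holds person by person, so it can be combined with any method that identifies an average effect.

**Corollary 1 (Persistence via DID).** *Maintain the assumptions of Theorem 1. Suppose group $G=g$ follows $r_{A,g}$ for $g=0,1$, and let $\mu_{g,t}$ be its response probability at date $t$. Let $\Lambda$ be a known strictly increasing link such that*
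$$\Lambda\big[\mathbb P\{Y_{a_k}(r_{A,0})=1\mid G=g\}\big]-\Lambda(\mu_{g,0})$$
*is the same in both groups. Then persistence over $A$ in group 1 equals*
$$\mu_{1,a_k}-\Lambda^{-1}\{\Lambda(\mu_{1,0})+\Lambda(\mu_{0,a_k})-\Lambda(\mu_{0,0})\}.$$

For $k=1$ this is the treatment-persuadable share of Jun and Lee (2026). For every $k$, the analyst needs only cell probabilities. When $k>1$, the comparison rule involves some exposure, so the trend condition also restricts how the two groups respond to it.

### 4.2. The Distribution of Type Histories

Let $p_d(y):=\mathbb P\{Y(d)=y\}$. Let $D$ be the realized exposure path and $Y=Y(D)$.

**Assumption 3 (Sequential Exogeneity).** For each $t$, $D_t$ is independent of $U$ given $(D_{<t},Y_{<t})$.

Write $e_t$ for the conditional assignment probabilities. Conditioning on $U$ gives the g-formula of Robins (1986):
$$\mathbb P\{D=d,\ Y=y\}=p_d(y)\prod_{t=1}^Te_t(d_t\mid d_{<t},y_{<t}).\tag{1}$$
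Hence $p_d(y)$ is identified whenever the product is positive, and the data depend on the population only through these path probabilities. Everything may be conditioned on baseline covariates.

Say that carryover is *nonbranching* if each date $t$ lies in at most one of the sets $\mathrm{pa}(u)$. Write $c(t)$ for that $u$ when it exists. First-order carryover is nonbranching, with $c(t)=t+1$.

For a type history $z$, let $\mathcal D(z)$ be the set of paths with $d_t=0$ at the AP dates and $d_t=1$ at the NP dates. For $d\in\mathcal D(z)$, define
$$y^{z,d}_t:=\begin{cases}1&\text{if }z_t=\mathrm{AP},\\ 0&\text{if }z_t=\mathrm{NP},\\ d_{c(t)}&\text{if }z_t=\mathrm{TP},\end{cases}$$
with $d_{c(t)}:=1$ when $c(t)$ does not exist.

**Theorem 2 (Identification of Type Histories).** *Maintain Assumptions 1 and 2.*

*(i) If carryover is nonbranching, then for every $z$,*
$$\mathbb P\{Z=z\}=\sum_{d\in\mathcal D(z)}\ \Big\{\prod_{t:\,z_t=\mathrm{TP}}(-1)^{d_t+y_t^{z,d}}\Big\}\,p_d(y^{z,d}).\tag{2}$$

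*(ii) For any sets $\mathrm{pa}(t)$ that are not nonbranching, there are two populations with the same $p_d$ for every $d$, of which one has $\Pi=1/2$ and the other has $\Pi=0$. In both, every $U_t$ is nondecreasing in all of its arguments.*

With two dates and first-order carryover, (2) gives
$$\begin{aligned}
\mathbb P\{Z=(\mathrm{TP},\mathrm{TP})\}&=p_{11}(11)+p_{10}(01)-p_{01}(11)-p_{00}(01),\\
\mathbb P\{Z=(\mathrm{TP},\mathrm{NP})\}&=p_{11}(10)-p_{01}(10),\\
\mathbb P\{Z=(\mathrm{TP},\mathrm{AP})\}&=p_{00}(01)-p_{10}(01).
\end{aligned}$$
The last two lines separate the reasons why an effect can fade. In the second line the persuaded person *relapses*. In the third, she keeps taking the action but would by then have taken it anyway. The model is also testable, because all $3^T$ right-hand sides of (2) must be nonnegative.

Reach requires less than the full distribution.

**Corollary 2 (Identification of Reach).** *Under Assumptions 1 and 2, with arbitrary sets $\mathrm{pa}(t)$,*
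$$\rho=1-\sum_{y\in\{0,1\}^T}p_{\mathbf 1-y}(y).\tag{3}$$

The sum counts people who do the opposite of their exposure at every date.

If the action is irreversible, only nondecreasing $y$ contribute, so only the $T+1$ paths of a staggered *withdrawal* are needed. Reach is then the share whose action was caused or hastened by exposure. Robins and Greenland (1989) show that comparisons of exposed and unexposed groups do not identify this share.

**Remark 1 (More Than Two Paths).** Theorem 2(i) extends to any finite family of paths whose potential responses are ordered, such as a ladder of doses or of adoption dates. Appendix A.2 gives the formula.

**Remark 2 (Hidden Carryover).** Suppose Assumption 1 fails but each $Y_t(d)$ is nondecreasing in $d$. A person who is never persuaded then gives the same responses under every path, and so contributes to the sum in (3). The right-hand side of (3) therefore remains a lower bound on reach.

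## 5. Identification Under Staggered Adoption

Formulas (2) and (3) use paths along which exposure is withdrawn. This cannot be avoided.

**Proposition 1 (Every Path Is Needed).** *For each $d^*\in\{0,1\}^T$, there are two populations without carryover or backlash that have the same $p_d$ for all $d\ne d^*$ but differ in both $\Pi$ and $\rho$.*

Staggered adoption thus does not in general identify either parameter when $T\ge2$. This section finds what it does identify, under the following condition.

**Assumption 4 (Monotone Dynamics).** Assumption 1 holds with first-order carryover, and each $U_t$ is nondecreasing in its arguments.

Assumption 4 implies Assumption 2. In the binary choice example, it holds if $\beta_t,\gamma_t\ge0$.

Let $Y^s$ be the response path when exposure starts at date $s$ and never stops, with $s=T+1$ meaning no exposure. Let $p_s$ be its distribution. By (1), a staggered design identifies $p_1,\dots,p_{T+1}$ if adoption probabilities before adoption lie strictly between zero and one.

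Call a pair $(y,y')$ an *$s$-spell* if, for some $e\in\{s,\dots,T\}$,
$$y=(u,0,\dots,0,v),\qquad y'=(u,1,\dots,1,v),$$
where $u\in\{0,1\}^{s-1}$ and $v\in\{0,1\}^{T-e}$. Let $v_1$ be the first entry of $v$, with $v_1:=0$ if $e=T$. Define
$$E(u,v):=\{x\in\{0,1\}^T:\ x_{<s}=u,\ x_e\ne v_1,\ x_{>e}=v\}$$
and
$$\pi_s(y,y'):=(-1)^{v_1}\big[p_s\{E(u,v)\}-p_{s+1}\{E(u,v)\}\big].\tag{4}$$
Set $\pi_s(y,y'):=0$ for all other pairs with $y\ne y'$. Finally, set
$$o_s(y):=\sum_{y'\ne y}\pi_s(y,y'),\qquad \pi_s(y,y):=p_{s+1}(y)-o_s(y).$$

**Theorem 3 (The Identified Set Under Staggered Adoption).**

*(i) Distributions $p_1,\dots,p_{T+1}$ are compatible with Assumption 4 if and only if, for each $s\le T$, $\pi_s\ge0$ and $p_s$ and $p_{s+1}$ give the same distribution to the first $s-1$ responses.*

*(ii) In that case, the identified set for the distribution of $(Y^1,\dots,Y^{T+1})$ consists of all distributions under which $(Y^{s+1},Y^s)$ has distribution $\pi_s$ for every $s$.*

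*(iii) The identified set for the reach $\mathbb P\{Y^s\ne Y^{T+1}\}$ of adoption at $s$ is*
$$\Big[\,1-\sum_y\min_{s\le r\le T}\pi_r(y,y),\quad 1-\sum_y\Big(p_{T+1}(y)-\sum_{r=s}^To_r(y)\Big)_{+}\Big].$$

*(iv) Consider the network with nodes $(r,y)$ and arcs $(r+1,y)\to(r,y')$ of capacity $\pi_r(y,y')$. For sets of response paths $\mathcal A$ and $\mathcal B$, let $F(\mathcal A,\mathcal B)$ be the maximum flow from $\{T+1\}\times\mathcal A$ to $\{s\}\times\mathcal B$. The identified set for $\mathbb P\{Y^{T+1}\in\mathcal A,\ Y^s\in\mathcal B\}$ is*
$$\big[\,p_{T+1}(\mathcal A)-F(\mathcal A,\mathcal B^c),\ F(\mathcal A,\mathcal B)\,\big].$$

Part (iv) covers persistence over $A$: let $\mathcal A$ and $\mathcal B$ be the paths equal to $0$ and to $1$, respectively, on $A$.

One useful dynamic parameter is always point identified. For $s\le t<T$, the share persuaded at $t$ who relapse at $t+1$ is
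$$\mathbb E\big[(Y^s_t-Y^{T+1}_t)\{1-U_{t+1}(1,1)\}\big]=p_s\{y_t=1,y_{t+1}=0\}-p_{t+1}\{y_t=1,y_{t+1}=0\},$$
because $Y_t^{T+1}=Y_t^{t+1}$. The right comparison group for relapse is therefore the cohort that has just adopted.

## 6. Estimation and the Length of the Horizon

For fixed $T$ and known positive assignment probabilities, (1) writes (2) and (3) as means of bounded statistics. Sample averages are then unbiased and asymptotically normal. Their variances can grow exponentially in $T$, so it matters whether better procedures exist.

Let $N$ individuals be drawn independently from a population satisfying Assumption 4. A *design* assigns each exposure, possibly at random, using anything observed so far. A design has *fixed schedules* if individuals are taken in turn and each one's whole path is chosen before any of her responses is seen.

The minimax risk is the infimum, over designs and estimators, of the largest expected absolute error over populations. Denote it by $R_\Pi$ for $\Pi$ and by $R_\rho$ for $\rho$. Let $R_\Pi^{\mathrm{fix}}$ be the minimax risk for $\Pi$ when only fixed schedules are allowed.

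**Theorem 4 (Three Horizons).** *Let $N,T\ge2$ and $\Psi:=\min\{\log N,\ (\log N)^{3/2}/\sqrt T\}$.*

*(i) $\dfrac1{16\sqrt N}\le R_\Pi\le\dfrac1{\sqrt N}$.*

*(ii) For every integer $k$ with $1\le k\le T/3$,*
$$4^{-k}\big\{1-N(\lfloor T/k\rfloor-2)^{-k}\big\}\le R^{\mathrm{fix}}_\Pi\le\frac{\log T}{\log N}+N^{-1/4}.$$

*(iii) There are absolute constants $c,C>0$ such that $ce^{-C\Psi}\le R_\rho\le2e^{-\Psi/72}$. The upper bound is attained with fixed schedules.*

*Consequently, as $N\to\infty$, $R_\Pi\to0$ for every sequence $T$; $R_\Pi^{\mathrm{fix}}\to0$ if and only if $\log T=o(\log N)$; and $R_\rho\to0$ if and only if $T=o(\log^3N)$.*

Feedback is thus necessary for a guarantee that does not deteriorate with the horizon. The contrast between (i) and (iii) also has a simple source. Theorem 1 sets exposure equal to a *past* response, which an experimenter can do. Formula (3) sets it opposite to the *current* response, which an experimenter can only guess.

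## 7. Numerical Example: Two Dates

Let $T=2$. Suppose there is no carryover and that the two types are independent and uniform on $\{\mathrm{AP},\mathrm{NP},\mathrm{TP}\}$. The analyst knows only Assumption 4. The average effect is $1/3$ at each date, so $\rho=2/3-\Pi$.

Listing paths in the order $y=00,01,10,11$, the ingredients of Theorem 3 are
$$9p_3=(4,2,2,1),\qquad 9o_2=(2,0,1,0),\qquad 9o_1=(1,2,0,0),$$
$$9\pi_2(y,y)=(2,2,1,1),\qquad 9\pi_1(y,y)=(1,2,1,2).$$
Under the two feedback rules, the response probabilities at date 2 are $5/9$ and $4/9$. The identified sets are as follows.

| Information | Persistence $\Pi$ | Reach $\rho$ |
|---|---|---|
| Staggered adoption, cell probabilities | $[0,\ 3/9]$ | $[3/9,\ 6/9]$ |
| Staggered adoption, path probabilities | $[0,\ 2/9]$ | $[4/9,\ 6/9]$ |
| Cell probabilities, with two feedback arms added | $1/9$ | $5/9$ |

Following individuals through a staggered design narrows the bounds by a third. Two more cell means, collected under feedback, close them.

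## 8. Conclusion

No backlash identifies how many people are persuaded at each date. When carryover passes through the last response and exposure can be withdrawn, it also identifies how persuasion is distributed over people and time, with no restriction on heterogeneity. Persistence can be measured as precisely as an average effect. Reach is identified as well, but it can be estimated only over short horizons.

Several questions remain open. Theorem 4(ii) locates the threshold for consistency with fixed schedules but does not give the exact rate. Inference on the bounds of Theorem 3 has not been developed here. Nor have sharp bounds for branching carryover, which includes responses that spread by word of mouth.

## Appendix A. Proofs of the Results in the Main Text

### A.1. Proofs of Theorem 1 and Corollary 1

Fix a person. For $j<k$ and $x\in\{0,1\}$, let $g_j(x)$ be her response at $a_{j+1}$ if her response at $a_j$ is $x$ and her exposure is $x$ at all dates in $(a_j,a_{j+1}]$. First-order carryover makes this well defined, and
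$$Y_{a_k}(r_{A,b})=g_{k-1}\circ\dots\circ g_1\big(Y_{a_1}(b,\dots,b)\big).$$
Every function $g$ on $\{0,1\}$ satisfies $g(x)-g(x')=(x-x')\{g(1)-g(0)\}$. Therefore
$$Y_{a_k}(r_{A,1})-Y_{a_k}(r_{A,0})=\{Y_{a_1}(\mathbf 1)-Y_{a_1}(\mathbf 0)\}\prod_{j=1}^{k-1}\{g_j(1)-g_j(0)\}.$$

By Assumption 2, the first factor is $\mathbb I\{Z_{a_1}=\mathrm{TP}\}$. If $Z_{a_j}=\mathrm{TP}$, then $g_j(1)=Y_{a_{j+1}}(\mathbf 1)$ and $g_j(0)=Y_{a_{j+1}}(\mathbf 0)$, so the next factor is $\mathbb I\{Z_{a_{j+1}}=\mathrm{TP}\}$. Induction on $j$ proves the theorem.

For the corollary, take expectations given $G=1$. The first mean is $\mu_{1,a_k}$. Solving the trend condition gives the second. ∎

### A.2. Proofs of Theorem 2, Corollary 2, and Remark 1

*Part (i).* Fix a person and a history $z$. Let $z_t[b]$ equal $1$, $0$, or $b$ according as $z_t$ is AP, NP, or TP. Define
$$V_t(b):=U_t\big((z_u[b])_{u\in\mathrm{pa}(t)},\,b\big),\qquad
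\ell_t:=\begin{cases}V_t(0)&\text{if }z_t=\mathrm{AP},\\ 1-V_t(1)&\text{if }z_t=\mathrm{NP},\\ V_t(1)-V_t(0)&\text{if }z_t=\mathrm{TP}.\end{cases}$$
If $Z_{<t}=z_{<t}$, then $V_t(0)=Y_t(\mathbf 0)$ and $V_t(1)=Y_t(\mathbf 1)$. Assumption 2 then gives $\ell_t=\mathbb I\{Z_t=z_t\}$. By induction,
$$\mathbb I\{Z=z\}=\prod_{t=1}^T\ell_t.\tag{5}$$

Now take $d\in\mathcal D(z)$ and $y=y^{z,d}$. The event $\{Y(d)=y\}$ holds exactly when $U_t(y_{\mathrm{pa}(t)},d_t)=y_t$ for every $t$. If $u\in\mathrm{pa}(t)$, then $c(u)=t$ because carryover is nonbranching, so $y_u=z_u[d_t]$. Hence
$$\mathbb I\{Y(d)=y^{z,d}\}=\prod_{t=1}^T\mathbb I\{V_t(d_t)=y_t^{z,d}\}.\tag{6}$$
At AP and NP dates, the factor in (6) is $\ell_t$. At TP dates, use the identity
$$\sum_{b\in\{0,1\}}(-1)^{b+x}\,\mathbb I\{V_t(b)=x\}=V_t(1)-V_t(0),\tag{7}$$
which holds both for $x=0$ and for $x=1$.

Multiply (6) by the sign in (2), and sum over the free coordinates $d_t$ in increasing order of $t$. Apart from its own factor, $d_t$ appears only in the factors of earlier TP dates $u$, through $y_u^{z,d}$. By (7), those factors have already been replaced by $\ell_u$, which does not involve $d_t$. So (7) applies again and yields $\ell_t$. The total is $\prod_t\ell_t$. Applying (5) and taking expectations gives (2).

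*Part (ii).* Suppose $r\in\mathrm{pa}(u)\cap\mathrm{pa}(v)$ with $u\ne v$. Let $Y_t(d)=d_t$ for $t\notin\{u,v\}$, and let $(Y_u,Y_v)=h(Y_r)$ for a random function $h$. The pair $(h(0),h(1))$ takes two equally likely values:

- in the first population, $(00,11)$ and $(01,01)$;
- in the second population, $(00,01)$ and $(01,11)$.

All functions are nondecreasing. The distribution of $h(0)$ is the same in both populations, and so is that of $h(1)$. Hence every $p_d$ is the same. Only $(00,11)$ is TP at both $u$ and $v$, so $\Pi$ equals $1/2$ and $0$, respectively.

*Corollary 2.* A history $z$ with no TP date corresponds to a path $y$ with $y_t=z_t[0]=z_t[1]$, and $\mathcal D(z)=\{\mathbf 1-y\}$. The equality $y_u=z_u[d_t]$ now holds for arbitrary sets $\mathrm{pa}(t)$. Thus (5) and (6) give $\mathbb P\{Z=z\}=p_{\mathbf 1-y}(y)$. Sum over $y$.

*Remark 1.* Label the paths $0,\dots,m$ in increasing order of response, and let $d_t\in\{0,\dots,m\}$ indicate whose exposure is used at $t$. Let the type $z_t$ be the first label with response $1$, or $m+1$ if there is none. Put $z_t[b]=\mathbb I\{b\ge z_t\}$.

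In (2), let $d_t$ range over $\{z_t-1,z_t\}\cap\{0,\dots,m\}$. Set $y_t^{z,d}=z_t[d_{c(t)}]$, with $d_{c(t)}:=m$ when $c(t)$ does not exist. Attach a factor $-1$ for each date at which $y_t^{z,d}\ne z_t[d_t]$.

The proof of part (i) then applies with $\ell_t=V_t(z_t)-V_t(z_t-1)$, where $V_t(-1):=0$ and $V_t(m+1):=1$. ∎

### A.3. Proof of Proposition 1

Without carryover or backlash, a population is a distribution on $\{\mathrm{AP},\mathrm{NP},\mathrm{TP}\}^T$. Let the first population be uniform. Let $\kappa_t$ be AP if $d^*_t=0$ and NP if $d_t^*=1$. Obtain the second population by adding the signed measure
$$3^{-T}\bigotimes_{t=1}^T(\delta_{\mathrm{TP}}-\delta_{\kappa_t}).$$
The result is nonnegative and has total mass one.

If $d\ne d^*$, choose $t$ with $d_t=1-d_t^*$. The types TP and $\kappa_t$ give the same response to $d_t$, so the added measure contributes nothing to $p_d$. However, it changes $\Pi$ by $3^{-T}$ and $1-\rho$ by $(-3)^{-T}$. ∎

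### A.4. Proof of Theorem 3

Call $(y,y')$ *$s$-admissible* if it is an $s$-spell or if $y=y'$.

*Step 1: An array $(y^1,\dots,y^{T+1})$ is generated by nondecreasing functions $U_t$ if and only if every $(y^{s+1},y^s)$ is $s$-admissible.*

Suppose the array is so generated. The two paths agree before $s$, and $y^s\ge y^{s+1}$ by monotonicity. Their exposures coincide after $s$, so agreement at any date $t\ge s$ implies agreement at all later dates. This is admissibility.

Conversely, suppose all the pairs are admissible, and fix $t$. Put $x^s=(y^s_{t-1},\mathbb I\{t\ge s\})$, with $y_0^s:=0$. Both $x^s$ and $y_t^s$ are nonincreasing in $s$.

If $x^s=x^{s+1}$, then $y_t^s=y_t^{s+1}$. Indeed, $s\ne t$ in that case. If $s>t$, the paths agree at $t$. If $s<t$, they agree at $t-1\ge s$ and hence at $t$.

It follows that $x^s\le x^{s'}$ implies $y_t^s\le y_t^{s'}$. The function $U_t(x):=\max\{y_t^s:x^s\le x\}$, with $\max\emptyset:=0$, is therefore nondecreasing and generates the array.

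*Step 2: Adjacent joint distributions are determined by their marginals.*

Fix $s,e,u,v$, and consider an $s$-admissible pair. If its paths are equal, or its spell ends before $e$, then both or neither lie in $E(u,v)$. If its spell ends after $e$, both paths have $x_e=x_{e+1}$, so neither lies in $E(u,v)$. If its spell ends at $e$, the paths meet $E(u,v)$ only when the pair is the spell $(y,y')$ built from $u$ and $v$. In that case only $y'$ lies in $E(u,v)$ if $v_1=0$, and only $y$ does if $v_1=1$.

Hence any distribution $\pi$ on $s$-admissible pairs, with first marginal $q$ and second marginal $q'$, satisfies
$$q'\{E(u,v)\}-q\{E(u,v)\}=(-1)^{v_1}\pi(y,y').\tag{8}$$
Together with Step 1, this shows that $(Y^{s+1},Y^s)$ has distribution $\pi_s$. Necessity in (i) and (ii) follows.

*Step 3: Sufficiency in (i) and (ii).*

Under the conditions in (i), $\pi_s$ is a distribution on $s$-admissible pairs with first marginal $p_{s+1}$. Let $q'$ be its second marginal. By (4) and (8), $q'$ and $p_s$ agree on every $E(u,v)$. They also agree on every set $\{x_{<s}=u\}$.

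The set $\{x_{<s}=u,\ x_{>e}=v\}$ splits in two according to the value of $x_e$, and one part is $E(u,v)$. Downward induction on $e$ thus gives $q'=p_s$.

Consequently the $\pi_s$ can be joined, for instance as a Markov chain in $s$. By Step 1, every way of joining them is generated by a population satisfying Assumption 4.

*Step 4: Part (iii).*

The paths are ordered, so $Y^s=Y^{T+1}$ exactly when $Y^s=Y^{s+1}=\dots=Y^{T+1}$. Let $n_r(y):=\mathbb P\{Y^r=\dots=Y^{T+1}=y\}$, so that $n_{T+1}=p_{T+1}$.

Inside the event $\{Y^{r+1}=y\}$, $n_r(y)$ is the mass of the intersection of two events whose masses are $n_{r+1}(y)$ and $\pi_r(y,y)$. The Fréchet bounds give
$$\{n_{r+1}(y)-o_r(y)\}_+\le n_r(y)\le\min\{n_{r+1}(y),\pi_r(y,y)\}.$$

Draw $Y^T,Y^{T-1},\dots,Y^1$ in turn. At each stage, either bound can be attained for all $y$ at once while preserving $\pi_r$, because the events $\{Y^{r+1}=y\}$ are disjoint. Iterating and summing over $y$ gives the two endpoints. The set in (ii) is convex, so all intermediate values are attained.

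*Step 5: Part (iv).*

For a distribution in the set in (ii), the numbers
$$f_r(y,y'):=\mathbb P\{Y^{r+1}=y,\ Y^r=y',\ Y^{T+1}\in\mathcal A,\ Y^s\in\mathcal B\},\qquad s\le r\le T,$$
form a feasible flow. Its value is the probability of interest, which is therefore at most $F(\mathcal A,\mathcal B)$.

Conversely, let $f$ be a maximum flow. Both $f$ and $\pi-f$ are nonnegative and conserve mass at the intermediate layers. By the Markov construction, each is the family of adjacent marginals of a finite measure on arrays $(y^s,\dots,y^{T+1})$. Add the two measures, and extend to $y^{s-1},\dots,y^1$ as a Markov chain. The result lies in the set in (ii) and attains $F(\mathcal A,\mathcal B)$.

Applying this to $\mathcal B^c$ gives the lower endpoint, and convexity gives the rest. ∎

### A.5. Proof of Theorem 4

The lower bounds use Le Cam's two-point inequality. If the parameter differs by $\Delta$ between two populations, and the distributions of the data are within total variation distance $\delta$, then the maximum risk is at least $\Delta(1-\delta)/2$.

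**Part (i).** Let $A=\{1,\dots,T\}$. Assign each person to $r_{A,B}$, where $B$ is a fair coin. By Theorem 1, $(2B-1)(2Y_T-1)$ has mean $\Pi$. It has absolute value one, which gives the upper bound.

For the lower bound, let a person have $Y(d)=d$ with probability $\theta$ and $Y(d)=\mathbf 0$ otherwise. Then $\Pi=\rho=\theta$. Under any design, the data are a randomized function of $N$ Bernoulli$(\theta)$ variables. Compare $\theta=1/2+1/(4\sqrt N)$ with $\theta=1/2$. The Kullback–Leibler divergence is at most $1/4$, so $\delta\le1/2$ by Pinsker's inequality. This proves the bound, and it also shows that
$$R_\rho\ge1/(16\sqrt N).\tag{9}$$

**Part (ii), upper bound.** Keep $A=\{1,\dots,T\}$, so that $r_{A,b}$ sets $D_1=b$ and $D_{t+1}=Y_t$. For a given person, let $J_b$ be the number of dates with $Y_t\ne D_t$ under this rule.

Under the rule, $Y_t=g_t(D_t)$, where $g_1=U_1$ and $g_t(x)=U_t(x,x)$ for $t\ge2$. By Assumption 4, each $g_t$ is the identity or a constant. The person is TP at all dates exactly when all the $g_t$ are the identity, and then $J_0=J_1=0$. Otherwise, consider the first constant $g_t$. Exactly one of the two rules has $Y_t\ne D_t$ at that date, and the rules coincide afterwards. Hence $|J_0-J_1|=1$.

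For an integer $h\ge1$, let $\phi(j):=(-1)^j(1-j/h)_+$. The preceding paragraph shows that $\{\phi(J_0)+\phi(J_1)\}/2$ is within $1/(2h)$ of the indicator of being TP at all dates.

Let $\mathcal S$ be the set of paths with fewer than $h$ switches, so that $|\mathcal S|\le2T^{h-1}$. Draw $D$ uniformly from $\mathcal S$, and compute
$$W:=\frac{|\mathcal S|}2\;\mathbb I\{D_{t+1}=Y_t\text{ for all }t<T\}\;\phi\big(\#\{t:Y_t\ne D_t\}\big).$$
For each person, exactly two paths in $\{0,1\}^T$ make the indicator equal to one, namely those generated by the two rules. Such a path lies in $\mathcal S$ whenever $\phi(J_b)\ne0$. Therefore
$$\mathbb E(W\mid U)=\{\phi(J_0)+\phi(J_1)\}/2,\qquad \mathbb EW^2\le|\mathcal S|/2\le T^{h-1}.$$
The sample mean of $W$ has risk at most $1/(2h)+(T^{h-1}/N)^{1/2}$. Take $h=1+\lfloor\log N/(2\log T)\rfloor$.

**Part (ii), lower bound.** Form $k$ consecutive blocks of $\ell=\lfloor T/k\rfloor$ dates. At any remaining date, let the response equal the exposure. For each block, a person has a position $j\in\{2,\dots,\ell-1\}$ and two bits $\xi,\zeta$. Numbering the dates within the block, let
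$$Y_1=d_1,\qquad Y_t=\max(Y_{t-1},d_t)\ \text{ for }2\le t\le j,\qquad Y_t=\min(Y_{t-1},d_t)\ \text{ for }j<t\le\ell.$$
There are two exceptions: $Y_j=1$ if $\xi=1$, and $Y_\ell=0$ if $\zeta=1$. Assumption 4 holds, and the person is TP at all dates exactly when all $2k$ bits are zero.

Let the $k$ positions be uniform, mutually independent, and independent of the bits. Let the bit vector be uniform on the vectors of even parity in one population, and on those of odd parity in the other. Then $\Pi$ equals $2\cdot4^{-k}$ and $0$, respectively.

Fix a schedule $d$ and the positions. If $d$ contains a $1$ among dates $1,\dots,j$ of a block, the responses do not depend on that block's $\xi$. If $d$ contains a $0$ among dates $j+1,\dots,\ell$, they do not depend on its $\zeta$. Any $2k-1$ of the bits are uniform in both populations. So the two response distributions agree unless, in every block, $d$ consists of exactly $j$ zeros followed by ones.

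For each $d$, that event has probability at most $(\ell-2)^{-k}$. Coupling the individuals in turn gives $\delta\le N(\ell-2)^{-k}$, and the bound follows.

**Part (iii), upper bound.** Assign exposures by independent fair coins. For a given person, let $K$ be the number of dates at which $U_t(Y_{t-1},\cdot)$ is not constant along her realized path. At those dates, monotonicity gives $Y_t=D_t$.

If $K=0$, every exposure path yields the same responses. Conversely, if $Y(\mathbf 0)=Y(\mathbf 1)$, each $U_t(Y_{t-1},\cdot)$ is constant along this common path, so $K=0$. Thus $1-\rho=\mathbb P\{K=0\}$.

Given $U$, conditioning on $Y$ restricts $D$ only at the $K$ dates just described. Hence, given $K$, the count $M:=\#\{t:Y_t=D_t\}$ is $K$ plus a Binomial$(T-K,1/2)$ variable. For every complex $w$, it follows that
$$\mathbb E\big[w^M(2-w)^{T-M}\mid K\big]=w^K.\tag{10}$$

Let $L=\log N$, $\alpha=L/8$, and $\kappa=\frac19\min\{1,\sqrt{L/T}\}$. Carleman's quenching function
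$$H(w):=\exp\Big\{-\alpha\kappa+\frac{\alpha}{2\pi}\int_{-\pi\kappa}^{\pi\kappa}\frac{e^{i\theta}+w}{e^{i\theta}-w}\,d\theta\Big\}$$
is holomorphic in the unit disc and satisfies $H(0)=1$ and $|H|\le e^\alpha$. Its boundary modulus is $e^{-\alpha\kappa}$ off the arc $|\theta|\le\pi\kappa$. Define
$$W:=\operatorname{Re}\frac1{2\pi}\int_{-\pi\kappa}^{\pi\kappa}H(e^{i\theta})\,e^{iM\theta}(2-e^{i\theta})^{T-M}\,d\theta.$$

The average of $H(w)w^K$ over the whole circle is $\mathbb I\{K=0\}$. By (10), the bias of $W$ for $1-\rho$ is therefore at most $e^{-\alpha\kappa}=e^{-\Psi/72}$.

Since $|2-e^{i\theta}|^2\le1+2\theta^2$ and $T\pi^2\kappa^2\le L/8$, we also have $|W|\le\exp(\alpha+T\pi^2\kappa^2)\le N^{1/4}$. One minus the sample mean of $W$ thus has risk at most $e^{-\Psi/72}+N^{-1/4}\le2e^{-\Psi/72}$.

**Part (iii), lower bound.** Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Let $m$ be the smallest integer with $m\ge12$ and $N(m^3+1)^{1/2}2^{1-m}\le1/2$. Then $m\le C\log N$.

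If $T<144m$, then $\Psi\ge c\log N$, and (9) suffices. Otherwise put
$$T'=\min(T,m^3),\qquad n=\lfloor\sqrt{mT'}/6\rfloor.$$
Then $2m\le n\le T'$ and $m^2/n\le C(1+\Psi)$. All responses after date $T'$ will be zero.

*Two distributions with matching moments.* Coppersmith and Rivlin (1992) show that a real polynomial of degree at most $m\le n/2$, bounded by $1$ in absolute value at $1,\dots,n$, is bounded by $Ce^{Cm^2/n}$ on $[1,n]$. By the extremal property of Chebyshev polynomials, passing from $[1,n]$ to the point $0$ costs a further factor of at most
$$e^{2m/\sqrt{n-1}}\le e^{1+m^2/(n-1)}.$$
If a polynomial of degree less than $m$ is within $\epsilon$ of $\mathbb I\{j=0\}$ on $\{0,\dots,n\}$, it follows that $1-\epsilon\le C\epsilon e^{Cm^2/n}$. Hence $\epsilon\ge ce^{-C\Psi}$.

By linear programming duality, there are real numbers $a_0,\dots,a_n$ with
$$\sum_j|a_j|=2,\qquad\sum_ja_jj^l=0\quad(0\le l<m),\qquad a_0\ge ce^{-C\Psi}.$$
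The positive and negative parts of $a$ are probability distributions $\nu_+$ and $\nu_-$.

*Two populations.* Draw $K$ from $\nu_\pm$. Make a uniformly chosen set of $K$ of the first $T'$ dates TP, and make each of the others AP or NP by a fair coin. There is no carryover. The two values of $\rho$ differ by $a_0$.

For every $d$, the vector of matches $(\mathbb I\{Y_t(d)=d_t\})_{t\le T'}$ has the same distribution $Q_\pm$: it equals one at the TP dates and consists of fair coins elsewhere. Under any design, the likelihood is a product of assignment probabilities and of the terms $p_{d_i}(y_i)$, as in (1). The data can therefore be generated by first drawing $N$ match vectors from $Q_\pm$ and then running the design.

Each $Q_\pm$ is exchangeable. So $\delta$ is at most $N$ times the total variation distance between the two distributions of the number of matches.

*The distance.* The difference between the generating functions of the number of matches is
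$$\Phi(x)=\sum_ja_jx^j\Big(\frac{1+x}2\Big)^{T'-j}=\sum_{l=m}^n\Big\{\sum_ja_j\binom jl\Big\}\Big(\frac{x-1}2\Big)^l\Big(\frac{1+x}2\Big)^{T'-l}.$$
The second form comes from expanding $x^j=\{(1+x)/2+(x-1)/2\}^j$ and using the vanishing moments.

For $|x|=1$, put $v=|x-1|^2/4$, so that $|1+x|^2/4=1-v$. The last two factors have modulus $v^{l/2}(1-v)^{(T'-l)/2}\le(l/T')^{l/2}$. The term in braces is at most $2(en/l)^l$ in absolute value. Since $en/\sqrt{mT'}\le1/2$,
$$|\Phi(x)|\le2\sum_{l\ge m}\Big(\frac{en}{\sqrt{lT'}}\Big)^l\le2^{2-m}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance is at most $(T'+1)^{1/2}2^{1-m}$. The choice of $m$ gives $\delta\le1/2$, and so $R_\rho\ge a_0/4\ge ce^{-C\Psi}$.

**The thresholds.** The claim for $R_\Pi$ follows from (i). The claim for $R_\rho$ follows from (iii), because $\Psi\to\infty$ exactly when $T=o(\log^3N)$.

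If $\log T=o(\log N)$, the upper bound in (ii) tends to zero. Otherwise $T\ge N^\eta$ along a subsequence, for some $\eta>0$. For a fixed integer $k>1/\eta$, the lower bound in (ii) tends to $4^{-k}$ along that subsequence. ∎
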